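# The Optimal Rate of Convergence for a Time Trend in Hazard Regression with a Shared Brownian Covariate

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In the theory of Huang & Stone for event history regression, each subject has an independent covariate path, and the ANOVA components of a log-intensity obey the same error bound as their sum. We determine how much of this survives when all $n$ subjects share one path. The covariate is a Brownian motion on the $d$-dimensional torus, observed over a fixed time interval. The log-hazard is a time trend plus an unknown $p$-smooth function of the covariate. Along the path, it can be estimated with squared error of order $n^{-p/(p+1)}$ in every dimension. For a linear trend we find the minimax rate for the slope, logarithmic factors included, provided that $p>2/3$ when $d=5$ and $p>1$ when $d\ge6$. Below these thresholds no estimate is uniformly consistent. The rate has seven forms, governed by near self-intersections of the path, and it is slower than the above rate for the sum exactly when $d\ge4$. For a $p$-smooth trend with $p>1$ and $d\ge7$, the minimax squared error has order $n^{-(p-1)/(p+1)}$.

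*Key words:* ANOVA decomposition, Brownian self-intersections, external covariates, minimax lower bound, temporal confounding, time-dependent covariates

## 1. Introduction

Air pollution, weather and interest rates are standard examples of external time-dependent covariates; see Kalbfleisch & Prentice (1980). Such covariates often have the same value for every subject. Their effect is then a function of time, and it must be separated from the baseline trend. Partial likelihood gives no help, since the effect cancels in each risk set. In practice one relies on the trend being smoother than the covariate, as in Dominici *et al.* (2004).

Huang & Stone (1998), referred to below as HS, obtained $L_2$ rates for event history regression with external covariates. For a functional ANOVA model of order $d$ with $p$-smooth components and $p>d/2$, their squared error is $O_P(n^{-2p/(2p+d)})$. Their theorem 2.4 gives each component the same bound as the sum, because the components cannot be badly confounded (their lemma 3.4). All of this assumes $n$ independent covariate paths.

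In this paper that assumption is removed in a survival model, and the remaining conditions of HS are kept. There is one Brownian path $X$ in dimension $d$, and the log-hazard at time $t$ is $g(t)+f(X(t))$. The sum becomes easier to estimate along the path: squared error of order $n^{-p/(p+1)}$ is achievable for every $d$. The components behave differently. Matching lower and upper bounds show that, for a linear trend, they share this rate only when $d\le3$.

The reason is geometric. The trend is learned by comparing times at which the covariate agrees to within the resolution $\epsilon=n^{-1/(2p+2)}$. For $d\le3$ the path has double points (Dvoretzky *et al.*, 1950), so widely separated times can be compared. For $d=4$ and $d=5$ most of the information comes from the longest near returns, whose durations have order $1/\log n$ and $\epsilon^{2/3}$. For $d=6$ all short durations contribute equally, and for $d\ge7$ the shortest ones dominate.

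The closest earlier work is of two kinds. Delattre *et al.* (2013) and Deschatre (2018) estimate an intensity driven by one path of a scalar Brownian motion or semimartingale, with no trend to be separated. Bolin & Wallin (2024), Datta & Stein (2025) and X. Huang (2026) study when a *linear* effect of one realization of a covariate can be separated from a spatial term under infill sampling. Here the covariate effect is nonparametric, so the geometry of the path matters as well as its roughness. We know of no earlier minimax rates for this problem.

Several ingredients are borrowed. Comparing observations with close covariate values is the differencing idea of Yatchew (1997). Lower bounds from priors on many small bumps are familiar from Robins *et al.* (2009). Our least favourable covariate effect is nearly flat at small scales and yet increases along the path, which recalls Whitney (1935). The logarithmic intersection estimate in four dimensions goes back to Lawler (1982) and Aizenman (1985); we prove the version needed on the torus.

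The results are stated in section 2. Section 3 contains estimates for the path and for local polynomial fits, and sections 4–6 prove the theorems. Two lemmas are proved in the appendix.

Throughout, $c$ and $C$ are positive constants that depend only on $d$, $p$ and the bound $M$ below. We write $\|\cdot\|$ for the norm of $L_2[0,1]$ and $\iota$ for $\sqrt{-1}$.

## 2. Statement of results

### 2.1. The model

Write $p=q+\beta$, with $q\ge0$ an integer and $0<\beta\le1$. A function is *$p$-smooth with constant $M$* if its derivatives of orders $0,\dots,q$ are bounded by $M$ and those of order $q$ are $\beta$-Hölder with constant $M$.

**Condition 1.** $X(t)=U+B(t)$, where $B$ is a standard Brownian motion in $\mathbb R^d$ and $U$ is independent of $B$ and uniform on $[0,1]^d$. Given $X$, there are $n$ independent survival times with log-hazard
$$\alpha(t)=g(t)+f(X(t)).$$
They are censored at time 1, and $X$ is observed on $[0,1]$.

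**Condition 2.** The function $f$ has period one in each variable. Both $f$ and $g$ are $p$-smooth with constant $M$, and $g(0)=0$.

The covariate is effectively $X(t)$ modulo one, which is uniformly distributed at each time. Each subject therefore satisfies condition 1 of HS. We call the model defined by our two conditions the *ANOVA model*. The *linear trend model* is the submodel with $g(t)=\theta t$, $|\theta|\le M$.

For $d\ge2$ the path has Lebesgue measure zero, so errors are measured along it. This corresponds to the empirical norm of HS. Probabilities refer to both the path and the survival times, and the parameters do not depend on the path.

In the manner of Stone (1982), $\delta_n$ is a *lower rate* if
$$\lim_{a\to0}\ \liminf_n\ \inf\ \sup\ P(\text{error}>a\delta_n)\ge\tfrac12,$$
where the infimum is over estimates and the supremum is over the model. It is *achievable* if some estimate has error $O_P(\delta_n)$ uniformly over the model. It is *optimal* if it has both properties.

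### 2.2. Linear trends

Define $\delta_n$ and $p_d$ as follows.

| $d$ | $\delta_n^2$ | $p_d$ |
|---|---|---|
| 1 | $n^{-1}$ | 0 |
| 2 | $n^{-1}\log n$ | 0 |
| 3 | $n^{-(p+1/2)/(p+1)}$ | 0 |
| 4 | $n^{-p/(p+1)}\log n$ | 0 |
| 5 | $n^{-(p-2/3)/(p+1)}$ | $2/3$ |
| 6 | $n^{-(p-1)/(p+1)}/\log n$ | 1 |
| $\ge7$ | $n^{-(p-1)/(p+1)}$ | 1 |

**Theorem 2.1.** *Consider the linear trend model.*

(i) *If $p>p_d$, then $\delta_n$ is a lower rate for $|\hat\theta-\theta|$.*

(ii) *If $p<p_d$, there is an $a>0$ such that $\inf_{\hat\theta}\sup P(|\hat\theta-\theta|>a)\ge1/4$ for every $n$.*

**Theorem 2.2.** *In the linear trend model with $p>p_d$, the rate $\delta_n$ is achievable for $|\hat\theta-\theta|$, and hence optimal.*

In particular, no degree of smoothness permits root-$n$ estimation of the slope when $d\ge2$.

### 2.3. Functional ANOVA models

**Theorem 2.3.** *Consider the ANOVA model.*

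(i) *For all $d$ and $p$, some estimate satisfies $\sup E\|\hat\alpha-\alpha\|^2\le Cn^{-p/(p+1)}$.*

(ii) *For all $d$ and all $p>1$, some estimate satisfies $\sup E\|\hat g-g\|\le Cn^{-(p-1)/(2p+2)}$.*

(iii) *If $p>p_d$, then $\delta_n$ is a lower rate for $\inf_{b\in\mathbb R}\|\hat g-g-b\|$.*

*Thus $n^{-(p-1)/(2p+2)}$ is the optimal rate for $g$ when $d\ge7$ and $p>1$.*

Part (iii) ignores additive constants, so it applies to the main effect of time however that effect is centred.

**Corollary 2.1.**

(i) *In the linear trend model with $p>p_d$, squared error of order $n^{-p/(p+1)}$ is achievable for both $g$ and $f\circ X$ if and only if $d\le3$. For $d\ge4$, the optimal rate for each of them is $\delta_n$.*

(ii) *In the ANOVA model with $d\ge6$ and $p>1$, squared error of order $n^{-2p/(2p+d)}$ is achievable for $g$ if and only if $p\ge d/(d-4)$.*

Part (i) marks the limit of the principle behind theorem 2.4 of HS. Part (ii) marks the limit of their numerical bound for the main effect of time, which remains achievable throughout their range $p>d/2$ when $d\ge6$.

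We do not determine the rate at $p=p_d$. For a nonparametric trend our bounds differ by a logarithmic factor when $d=6$, and we do not find the optimal rate when $d\le5$. Our estimates use $p$ and $M$, and they are not maximum likelihood estimates.

## 3. Preliminaries

Fix an integer $k>p$. Given an integer $N\ge2$, put $\epsilon=N^{-1/2}$, $t_i=i/N$ and $I_i=(t_i,t_{i+1}]$. The process $Z(u)=B(u/N)/\epsilon$ is a standard Brownian motion. For $0\le i<N$, *block $i$* is its restriction to $[i,i+1]$. Set
$$W_i(u)=Z(i+u)-Z(i)\quad(0\le u\le1),\qquad R_i=1+\max_u|W_i(u)|.$$
The symbol $\Gamma_i$ stands for $\Gamma(W_i)$, where $\Gamma\ge0$ is a functional with finite moments of all orders. It does not depend on $N$, $i$, $f$ or $g$, but it may change from line to line.

We use two further sequences.

| $d$ | 1 | 2 | 3 | 4 | 5 | 6 | $\ge7$ |
|---|---|---|---|---|---|---|---|
| $v(N)$ | $N^3$ | $N^3/\log N$ | $N^{5/2}$ | $N^2/\log N$ | $N^{4/3}$ | $N\log N$ | $N$ |
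| $L(N)$ | $N$ | $N$ | $N$ | $N/\log N$ | $N^{2/3}$ | $N^{1/3}$ | $1$ |

They are related to the rate by
$$\delta_n^2\asymp N^{2-p}/v(N)\qquad\text{when }N\asymp n^{1/(p+1)}.\tag{3.1}$$

### 3.1. Near returns

Let $|z|_N$ be the distance from $z$ to $\sqrt N\,\mathbb Z^d$. The heat kernel bound on the torus gives
$$P(|Z(u)-x|_N\le\varrho)\le C\varrho^du^{-d/2},\qquad x\in\mathbb R^d,\ \varrho>0,\ 0<u\le6N.\tag{3.2}$$
Put $\kappa=2(k+1)\sqrt d$.

**Lemma 3.1.** *Let $m$ be an integer with $2\le m\le N$.*

(i) *For $x\in\mathbb R^d$ and $\varrho\ge1$, the probability that $|Z(u)-x|_N\le\varrho$ for some $u\in[m/2,5m]$ is at most $C\varrho^2/\log m$ if $d=2$, and at most $C\varrho^4/m$ if $d=4$.*

(ii) *If $d=4$, the probability that $|Z(u)-Z(u')|_N\le\kappa$ for some $u'\in[0,m]$ and $u\in[2m,5m]$ is at most $C/\log m$.*

*Proof.* See the appendix.

Say that blocks $i'\le i$ *touch* if they contain points within $|\cdot|_N$-distance $\kappa$ of each other. Let $\ell_i$ be the largest value of $i-i'+1$ over the blocks $i'\le i$ that touch block $i$, and put
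$$V_N=\sum_iR_i^d\ell_i^2.$$

**Lemma 3.2.** $E\{V_N/v(N)\}^{1/4}\le C$.

*Proof.* We may assume that $N$ is large. If $i'<i$ touch, then $|Z(i)-Z(i'+1)|_N\le\kappa+2R_{i'}+R_i$. This increment is independent of $W_{i'}$ and $W_i$. Hence (3.2) gives
$$E[R_i^d\,\mathrm{ind}(i'\text{ and }i\text{ touch})]\le C(i-i'+1)^{-d/2},\tag{3.3}$$
the cases $i-i'\le1$ being trivial. Therefore, for any $\ell^*\ge1$,
$$E\sum_iR_i^d\ell_i^2\,\mathrm{ind}(\ell_i\le\ell^*)\le CN\sum_{\ell\le\ell^*}\ell^{2-d/2}.\tag{3.4}$$
Taking $\ell^*=N$ gives $EV_N\le Cv(N)$ for $d=3$ and $d\ge6$. For $d=1$, use $\ell_i\le N$.

For $d=2$, apply lemma 3.1(i) to the path run backwards from time $i$. It gives $P(2m<\ell_i\le4m\mid W_i)\le CR_i^2/\log m$. Summing over powers of two yields $ER_i^2\ell_i^2\le CN^2/\log N$, as required.

For $d=4,5$, take $\ell^*=xL(N)$ with $x\ge1$. The right side of (3.4) is at most $Cxv(N)$. For $d=5$, (3.3) gives
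$$P(\max_i\ell_i>\ell^*)\le CN(\ell^*)^{-3/2}\le C/x.$$
For $d=4$, a near return with duration in $[2m,4m)$ belongs to one of at most $N/m+1$ time shifts of the event in lemma 3.1(ii). Summing over powers of two $m\ge(\ell^*-2)/4$ gives
$$P(\max_i\ell_i>\ell^*)\le CN/(\ell^*\log\ell^*)\le C/x.$$
In both cases $P(V_N>x^2v(N))\le C/x$ by Markov's inequality, which suffices. ∎

### 3.2. Close pairs

Let $1\le L\le N$. Sums over $(i,j)$ run over $0\le i<j<N$ with $j-i\le L$. Put
$$\chi_{ij}=\mathrm{ind}(|Z(j)-Z(i+1)|\le1),\qquad D=\sum_{(i,j)}(j-i)^2\chi_{ij},$$
$$S_0=\sum_{\ell\le L}\ell^{-d/2},\qquad S_2=N\sum_{\ell\le L}\ell^{2-d/2}.$$
Let $D_l$ be the sum of $(j-i)\chi_{ij}$ over the pairs that have $l$ as a member.

**Lemma 3.3.**

(i) $E\sum_l\Gamma_l^2D_l^2\le CS_0S_2$.

(ii) *Let $m_{ij}$ be a complex function of $W_i$, $W_j$ and $Z(j)-Z(i+1)$, with $\chi_{ij}|m_{ij}|\le(j-i)(\Gamma_i+\Gamma_j)$. Then, for $\xi\ne0$,*
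$$E\Big|\sum_{(i,j)}\chi_{ij}m_{ij}e^{\iota\xi\cdot Z(j)}\Big|^2\le C(1+|\xi|^{-2})S_0S_2.$$

*Proof.* Take two pairs $(i,j)$ and $(i',j')$ with $i\le i'$. Order the four indices as $i_1\le\dots\le i_4$, and put $a_h=i_{h+1}-i_h$. Let $\mathcal W$ be the collection of the four paths $W_{i_h}$. Set $\Delta_h=Z(i_{h+1})-Z(i_h+1)$ if $a_h\ge1$, and $\Delta_h=0$ otherwise.

The vectors $\Delta_1,\Delta_2,\Delta_3$ are Gaussian and independent of each other and of $\mathcal W$. Each coordinate of $\Delta_h$ has variance $a_h^*=(a_h-1)_+$. The following table gives three increments, up to additive functions of $\mathcal W$, and defines $z$.

| case | $Z(j)-Z(i+1)$ | $Z(j')-Z(i'+1)$ | $\pm\{Z(j')-Z(j)\}$ | $z$ |
|---|---|---|---|---|
| $j\le i'$ | $\Delta_1$ | $\Delta_3$ | $\Delta_2+\Delta_3$ | $a_2$ |
| $i'<j'\le j$ | $\Delta_1+\Delta_2+\Delta_3$ | $\Delta_2$ | $\Delta_3$ | $\min(a_1,a_3)$ |
| $i'<j<j'$ | $\Delta_1+\Delta_2$ | $\Delta_2+\Delta_3$ | $\Delta_3$ | $\min(a_1,a_2,a_3)$ |

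Let $x\ge y$ be the two gaps other than $z$. In every case $1\le x\le L$ and $(j-i)(j'-i')\le4x^2$.

Fix $\mathcal W$ and the $\Delta_h$ that corresponds to $z$. The event $\chi_{ij}\chi_{i'j'}=1$ then confines the other two vectors, one after the other, to unit balls. Hence
$$P(\chi_{ij}\chi_{i'j'}=1\mid\mathcal W)\le Cx^{-d/2}(1+y)^{-d/2}.\tag{3.5}$$
Each triple $(x,y,z)$ arises from at most $CN$ quadruples, and
$$N\sum_{1\le x\le L}\ \sum_{0\le y\le x}x^{2-d/2}(1+y)^{-d/2}\le CS_0S_2.$$
Pairs with a common member have $z=0$, so (i) follows.

For (ii), condition on $\mathcal W$ and on the first two increments in the table. This fixes $\chi_{ij}m_{ij}$ and $\chi_{i'j'}m_{i'j'}$. The third increment remains Gaussian. Its coordinates are independent, with variance
$$a_2^*,\qquad(1/a_1^*+1/a_3^*)^{-1},\qquad(1/a_1^*+1/a_2^*+1/a_3^*)^{-1}$$
in the three cases. This variance is at least $(z-1)_+/3$. The cross term therefore gains a factor $\exp\{-|\xi|^2(z-1)_+/6\}$, whose sum over $z$ is at most $C(1+|\xi|^{-2})$. ∎

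**Lemma 3.4.** *If $L=L(N)$, then $S_2/S_0\asymp v(N)$ and $S_2/D=O_P(1)$ as $N\to\infty$.*

*Proof.* The first claim is a direct calculation. For $d\ge7$ we have $D=N-1$, which gives the second.

Suppose $d\le6$. For $3m\le L$, let $K_m$ be the sum of $\chi_{ij}$ over $0\le i<m$ and $2m\le j<3m$. These pairs have $m<j-i<3m$. Shifts by multiples of $3m$ give $\lfloor N/(3m)\rfloor$ independent copies of $K_m$.

For two such pairs, $x=a_2>m$ and $y=\max(a_1,a_3)$. Thus, using (3.5) for the second moment,
$$EK_m\asymp m^{2-d/2},\qquad EK_m^2\le Cm^{2-d/2}s_m,\qquad\text{where }s_m=\sum_{y\le m}y^{1-d/2}.$$

For $d\le5$ we claim that
$$P(K_m\ge cs_m)\ge cm^{2-d/2}/s_m.\tag{3.6}$$
If $d\le3$, this is the Paley–Zygmund inequality. If $d=5$, then $s_m\asymp1$, and it follows from $P(K_m\ge1)\ge(EK_m)^2/EK_m^2$. If $d=4$, lemma 3.1(ii) gives $P(K_m>0)\le C/\log m$. Hence $E[K_m\,\mathrm{ind}(K_m\ge c\log m)]\ge EK_m/2$ for small $c$, and the Cauchy–Schwarz inequality gives (3.6).

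Take $m=\lfloor\eta L\rfloor$ with $0<\eta<1/3$. For large $N$, the number of copies times the right side of (3.6) is at least $c/\eta$. With probability at least $1-e^{-c/\eta}$, some copy is therefore at least $cs_m$. On that event $D\ge cm^2s_m\ge c_\eta S_2$, where $c_\eta>0$ does not depend on $N$. Letting $\eta\to0$ settles $d\le5$.

If $d=6$, the sum of the copies has mean of order $N/m^2$ and variance $O(N/m^2)$. It falls below half its mean with probability $O(m^2/N)$. Let $m$ run through the powers of three up to $N^{1/3}/3$. The corresponding sets of pairs are disjoint, so $D\ge cN\log N$ with probability $1-O(N^{-1/3})$. ∎

### 3.3. Local polynomial estimates

In this subsection $N=\lceil n^{1/(p+1)}\rceil$, so that $N/n\asymp\epsilon^{2p}$.

Let $\Pi$ be the space of polynomials in $(u,z)\in\mathbb R\times\mathbb R^d$ of degree at most $k$ in $u$ and total degree at most $k$ in $z$. Let $\phi$ be its vector of monomials, and put
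$$A(W)=\int_0^1\phi(u,W(u))\,\phi(u,W(u))^{\rm T}du.$$

**Lemma 3.5.** *If $W$ is a standard Brownian motion, then $A(W)$ is almost surely invertible, and the norm of its inverse has moments of all orders.*

*Proof.* See the appendix.

For $s,t\in[t_i,t_{i+1}]$ and $y\in\mathbb R^d$, define
$$w_i(t;s,y)=N\,\phi\Big(Ns-i,\frac{y-X(t_i)}\epsilon\Big)^{\rm T}A(W_i)^{-1}\phi\Big(Nt-i,\frac{X(t)-X(t_i)}\epsilon\Big).$$
These weights reproduce polynomials:
$$\int_{I_i}w_i(t;s,y)P(t,X(t))\,dt=P(s,y),\qquad P\in\Pi.\tag{3.7}$$
Call $y$ *admissible* for block $i$ if $|y-X(t_i)|\le\epsilon R_i$. In that case $|w_i|\le N\Gamma_i$, and $|X(t)-y|\le2\epsilon R_i$ on $I_i$. If $\chi_{ij}=1$, then $X(t_j)$ is admissible for both blocks $i$ and $j$.

Let $\Lambda(t)=\int_0^te^\alpha$, and let $\hat\Lambda$ be its Nelson–Aalen estimate. For every bounded function $w$ determined by $X$,
$$E\Big[\Big\{\int_0^1w\,d(\hat\Lambda-\Lambda)\Big\}^2\Bigm|X\Big]\le\frac Cn\|w\|^2.\tag{3.8}$$
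To see this, let $Y(t)$ be the number at risk. Given $X$, it is binomial with success probability at least $c$. The martingale part of the integral has variance $E\int w^2e^\alpha\,\mathrm{ind}(Y>0)/Y\le C\|w\|^2/n$. The rest is bounded by $C\|w\|\,\mathrm{ind}(Y(1)=0)$.

Put $F=e^f$ and $G=e^g$; both are $p$-smooth with constant $C$. Define
$$\hat\lambda_i(s,y)=\int_{I_i}w_i(t;s,y)\,d\hat\Lambda(t),\qquad\hat\lambda_i(y)=\hat\lambda_i(t_i,y),$$
$$\nu_i(y)=\int_{I_i}w_i(t;t_i,y)\,d(\hat\Lambda-\Lambda)(t),\qquad b_i(y;h)=\int_{I_i}w_i(t;t_i,y)\,h(X(t))\,dt-h(y).$$

**Lemma 3.6.** *Let $y$ be determined by $X$ and admissible for block $i$.*

(i) $E[\{\hat\lambda_i(s,y)-G(s)F(y)\}^2\mid X]\le\Gamma_i\epsilon^{2p}$ *for $s\in[t_i,t_{i+1}]$.*

(ii) *If $g$ is linear or $p>1$, then*
$$\hat\lambda_i(y)=G(t_i)\{F(y)+b_i(y;F)\}+\nu_i(y)+e_i(y),\qquad|e_i(y)|\le\Gamma_i\epsilon^{p+1}.$$

(iii) *If $p>1$, then $|b_i(y;F)/F(y)-b_i(y;f)|\le\Gamma_i\epsilon^{p+1}$.*

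*Proof.* (i) The Taylor polynomials of $G$ at $s$ and of $F$ at $y$ have their product in $\Pi$. By (3.7), the bias is at most $\Gamma_i\epsilon^p$. By (3.8), the stochastic term has conditional mean square at most $\Gamma_iN/n$.

(ii) Here $e_i(y)=\int_{I_i}w_i\{G(t)-G(t_i)\}F(X(t))\,dt$. Under either hypothesis, $G-G(t_i)=P_1+O(\epsilon^{p+1})$ on $I_i$, where $P_1$ is a polynomial of degree at most $k$ with $P_1(t_i)=0$ and $P_1=O(\epsilon^2)$. Also $F(x)=P_2(x)+O(|x-y|^p)$, where $P_2$ is the Taylor polynomial at $y$. By (3.7), $P_1P_2$ contributes nothing. The remaining terms are at most $\Gamma_i\epsilon^{p+1}$.

(iii) Put $\psi(a)=e^a-1-a$. The difference equals $\int_{I_i}w_i\,\psi(f(X(t))-f(y))\,dt$. Write $f(x)-f(y)=P(x)+O(|x-y|^p)$ by Taylor's theorem. Since $\psi'(0)=0$ and $p>1$,
$$\psi(f(x)-f(y))=\psi(P(x))+O(|x-y|^{p+1}),\qquad|x-y|\le1.$$
Expand the smooth function $\psi\circ P$ to degree $k$ at $y$. Then, for all $x$, the left side is a polynomial vanishing at $y$ plus $O(|x-y|^{p+1}+|x-y|^{k+1})$. Now apply (3.7). ∎

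The next lemma shows that the local biases add up like independent errors, although the function that causes them is fixed. Bounding them one at a time would not give the optimal rate in general.

**Lemma 3.7.** *Let $h$ be periodic and $p$-smooth with constant $C$. Let $a_{ij}$ and $a'_{ij}$ be non-random and bounded in absolute value by $C(j-i)$. Then*
$$E\Big[\sum_{(i,j)}\chi_{ij}\{a_{ij}b_i(X(t_j);h)+a'_{ij}b_j(X(t_j);h)\}\Big]^2\le C\epsilon^{2p}S_0S_2.$$

*Proof.* The weights depend only on $B$. Hence the sum has the form $\int h(U+x)\,\mu(dx)$, where $\mu$ is a finite signed measure determined by $B$. By Parseval's identity, its mean square over $U$ is
$$\sum_{\omega\in2\pi\mathbb Z^d}|\hat h(\omega)|^2\Big|\int e^{\iota\omega\cdot x}\mu(dx)\Big|^2.$$

With $\xi=\epsilon\omega$, the integral equals $\sum\chi_{ij}m_{ij}e^{\iota\xi\cdot Z(j)}$. Here
$$m_{ij}=a_{ij}\int_{I_i}w_i(t;t_i,X(t_j))\big[e^{\iota\omega\cdot\{X(t)-X(t_j)\}}-1\big]dt$$
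plus the corresponding term for block $j$. This is a function of $W_i$, $W_j$ and $Z(j)-Z(i+1)$. Taylor's theorem and (3.7) give
$$\chi_{ij}|m_{ij}|\le(j-i)(\Gamma_i+\Gamma_j)\min(1,|\xi|^{k+1}).$$

By lemma 3.3(ii), the required expectation is at most
$$CS_0S_2\sum_\omega|\hat h(\omega)|^2\min(1,|\epsilon\omega|^{2k}).$$
Jackson's inequality gives $\sum_{|\omega|\ge\varrho}|\hat h(\omega)|^2\le C\varrho^{-2p}$. Since $k>p$, summation over dyadic shells bounds the last sum by $C\epsilon^{2p}$. ∎

## 4. Proof of theorem 2.1

We first express time, approximately, as a function of the covariate. We then hide that function in a prior for $f$ that does not depend on the path.

### 4.1. Time as a function of the covariate

Fix $j_0$ with $2^{j_0}>2(k+1)$. For $j\ge j_0$, consider the periodic tensor product B-splines of degree $k$ on the mesh $2^{-j}$. Index them as $\varphi_Q$, $Q\in\mathcal Q_j$, by their supports, which are closed cubes of side $(k+1)2^{-j}$ in the torus.

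At each level these functions are non-negative, have bounded overlap and sum to one. They satisfy the refinement relation
$$\varphi_{Q'}=\sum_{Q\in\mathcal Q_j,\ Q\subset Q'}a_{Q'Q}\,\varphi_Q\quad(Q'\in\mathcal Q_{j-1}),\qquad a_{Q'Q}\ge0,\quad\sum_{Q'}a_{Q'Q}=1.$$

If the path visits $Q$ during $[0,1]$, let $\sigma_Q$ be the time of the first visit. Put $\eta_Q=\sigma_Q$ at level $j_0$, and
$$\eta_Q=\sigma_Q-\sum_{Q'\supset Q}a_{Q'Q}\,\sigma_{Q'}$$
at higher levels. For unvisited cubes put $\sigma_Q=\eta_Q=0$.

Only visited cubes contribute along the path, so the levels telescope. For any $J\ge j_0$,
$$t=\sum_{j=j_0}^J\sum_{Q\in\mathcal Q_j}\eta_Q\,\varphi_Q(X(t))+e(t),\qquad e(t)=\sum_{Q\in\mathcal Q_J}(t-\sigma_Q)\,\varphi_Q(X(t))\in[0,1].\tag{4.1}$$

Apply section 3.1 with $N=4^j$. A cube of level $j-1$ or $j$ has diameter at most $\kappa\epsilon$. If it is visited at a time $t\in[t_i,t_{i+1}]$, its first visit therefore occurred no earlier than $t-\ell_i/N$. Also, at most $CR_i^d$ cubes of level $j$ are visited during $[t_i,t_{i+1}]$. Hence
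$$\sum_{Q\in\mathcal Q_j}\eta_Q^2\le C4^{-2j}V_{4^j},\qquad\|e\|^2\le4^{-3J}V_{4^J}.\tag{4.2}$$
At level $j_0$ the first bound is trivial, because $V_N\ge1$.

### 4.2. Comparison of two mixtures

Let $J\ge j_0$ be the least integer with $4^{J(p+1)}\ge n$. Let the variables $\zeta_Q$ be independent of each other and of $X$, with density $\cos^2(\pi x/2)$ on $[-1,1]$. Put
$$f=\sum_{j=j_0}^J\tau_j2^{-jp}\sum_{Q\in\mathcal Q_j}\zeta_Q\,\varphi_Q,\qquad\tau_j>0.$$
The $j$th level is $p$-smooth with constant $C\tau_j$. Thus $f$ satisfies condition 2 when $\sum\tau_j$ is at most a small constant. Let $P_\theta$ be the law of the data under this prior and the slope $\theta\in[0,M]$.

Condition on $X$. Let $P'$ be the law obtained from $P_\theta$ by subtracting $\theta e(t)$ from the log-hazard. Both log-hazards are bounded by $2M$. For each value of $\zeta$, the Kullback–Leibler divergence between the two samples is therefore at most $Cn\theta^2\|e\|^2$. By Pinsker's inequality and convexity, the total variation distance between $P_\theta$ and $P'$ is at most $C\theta\sqrt n\,\|e\|$.

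By (4.1), $P'$ is also obtained from $P_0$ by shifting each $\zeta_Q$ of level $j$ by $\theta\eta_Q2^{jp}/\tau_j$. The square root of the density of $\zeta_Q$ has a square-integrable derivative on $\mathbb R$. A shift by $x$ therefore costs at most $Cx^2$ in squared Hellinger distance. That distance is subadditive over products, and it does not increase on passing from $\zeta$ to the data.

Combine these bounds with (4.2) and $n4^{-3J}\le4^{J(p-2)}$. The conditional total variation distance between $P_\theta$ and $P_0$ is then at most
$$C\theta\,\mathcal I^{1/2},\qquad\text{where }\mathcal I=\sum_{j=j_0}^J\tau_j^{-2}4^{j(p-2)}V_{4^j}.$$
Now average over $X$. Use $\min(1,x)\le x^{1/2}$, subadditivity of the fourth root and lemma 3.2 to get
$$d_{\rm TV}(P_\theta,P_0)\le C\theta^{1/2}\sum_{j=j_0}^J(u_j/\tau_j^2)^{1/4},\qquad u_j=4^{j(p-2)}v(4^j).\tag{4.3}$$

Apart from a factor $j^{\pm1}$ in some dimensions, $u_j$ is a geometric sequence. It increases if $p>p_d$ and decreases if $p<p_d$.

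If $p>p_d$, take $\tau_j=c(1+J-j)^{-2}$. By (3.1), the sum in (4.3) is at most $Cu_J^{1/4}\le C\delta_n^{-1/2}$. With $\theta=3a\delta_n$, every estimate has error greater than $a\delta_n$ with probability at least $(1-C\sqrt a)/2$ under one of the two mixtures. This proves (i).

If $p<p_d$, take $\tau_j=cj^{-2}$. The sum in (4.3) is then bounded uniformly in $n$, and a small fixed $\theta$ proves (ii). ∎

## 5. Proof of theorem 2.2

Take $N=\lceil n^{1/(p+1)}\rceil$ and $L=L(N)$. Let $\hat\theta$ be the smallest minimizer over $[-M,M]$ of $|\Psi|$, where
$$\Psi(\vartheta)=\sum_{(i,j)}(j-i)\chi_{ij}\big\{e^{-\vartheta t_j}\hat\lambda_j(X(t_j))-e^{-\vartheta t_i}\hat\lambda_i(X(t_j))\big\}.$$
Write $\Psi=\Psi_0+\Psi_1$, with
$$\Psi_0(\vartheta)=\sum_{(i,j)}(j-i)\chi_{ij}F(X(t_j))\big\{e^{(\theta-\vartheta)t_j}-e^{(\theta-\vartheta)t_i}\big\}.$$
All terms of $\Psi_0$ have the sign of $\theta-\vartheta$. Thus $\Psi_0(\theta)=0$ and
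$$|\Psi_0(\vartheta)|\ge c|\vartheta-\theta|D/N,\qquad|\vartheta|\le M.\tag{5.1}$$

By lemma 3.6(ii), $\Psi_1(\vartheta)$ is the sum of three parts, formed from the $b_i$, the $\nu_i$ and the $e_i$.

- The first has mean square at most $C\epsilon^{2p}S_0S_2$, by lemma 3.7.
- The second is $\int w\,d(\hat\Lambda-\Lambda)$ for a function with $|w|\le N\Gamma_lD_l$ on $I_l$. By (3.8), its conditional mean square is at most $C\epsilon^{2p}\sum_l\Gamma_l^2D_l^2$.
- The square of the third is at most $\epsilon^{2p+2}(\sum_l\Gamma_lD_l)^2\le\epsilon^{2p}\sum_l\Gamma_l^2D_l^2$.

Lemma 3.3(i) now gives $E\Psi_1(\vartheta)^2\le C\epsilon^{2p}S_0S_2$. Differentiation in $\vartheta$ only multiplies the coefficients by $-t_i$ or $-t_j$, so the same bound holds for $\Psi_1'$. Since $\sup\Psi_1^2\le C\int_{-M}^M(\Psi_1^2+\Psi_1'^2)$, we obtain
$$E\sup_{|\vartheta|\le M}\Psi_1(\vartheta)^2\le C\epsilon^{2p}S_0S_2.\tag{5.2}$$

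Finally, $|\Psi(\hat\theta)|\le|\Psi(\theta)|$ implies $|\Psi_0(\hat\theta)|\le2\sup|\Psi_1|$. By (5.1), (5.2), lemma 3.4 and (3.1),
$$|\hat\theta-\theta|^2=O_P(N^{2-p}S_0/S_2)=O_P(\delta_n^2).$$
This is uniform over the model, because the law of $D$ does not depend on the parameters. ∎

## 6. Proofs of theorem 2.3 and corollary 2.1

Let $N$ be as in section 5. Let $\operatorname{Log}$ be a function on $\mathbb R$ that agrees with the logarithm on $[e^{-2M},e^{2M}]$ and has bounded first and second derivatives.

*Proof of theorem 2.3(i).* Put $\hat\alpha(t)=\operatorname{Log}\hat\lambda_i(t,X(t))$ for $t\in I_i$, and apply lemma 3.6(i).

*Proof of theorem 2.3(ii).* Take $L=1$, so that $\chi_{i,i+1}=1$ and $S_0S_2=N$. With $y_i=X(t_{i+1})$, define
$$\hat g(t_m)=\sum_{i<m}\{\operatorname{Log}\hat\lambda_{i+1}(y_i)-\operatorname{Log}\hat\lambda_i(y_i)\},\qquad0\le m<N.$$
For $j=i$ or $j=i+1$, Taylor's theorem and the three parts of lemma 3.6 give
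$$\operatorname{Log}\hat\lambda_j(y_i)=g(t_j)+f(y_i)+b_j(y_i;f)+\frac{\nu_j(y_i)}{G(t_j)F(y_i)}+e_{ij},$$
where $E|e_{ij}|\le C(\epsilon^{p+1}+\epsilon^{2p})\le C\epsilon^{p+1}$.

In $\hat g(t_m)$ the terms $f(y_i)$ cancel, and the terms in $g$ telescope to $g(t_m)$. By lemma 3.7 and (3.8), the sums of the $b$ terms and of the $\nu$ terms each have mean square at most $CN\epsilon^{2p}=C\epsilon^{2p-2}$. The remaining sum is bounded, for all $m$ at once, by $\sum|e_{ij}|$. This has mean at most $C\epsilon^{p-1}$.

On $I_i$, let $\hat g$ be the polynomial of degree $k$ that interpolates these values at $k+1$ consecutive nodes including $t_i$. (Take $\hat g=0$ if $N\le k$.) Interpolation multiplies the errors at the nodes by at most a constant and adds $O(N^{-p})$. Hence $E\|\hat g-g\|\le C\epsilon^{p-1}$, as claimed.

*Proof of theorem 2.3(iii).* Given any $\hat g$, put $\hat\theta=12\int_0^1(t-\frac12)\hat g(t)\,dt$. In the linear trend submodel,
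$$|\hat\theta-\theta|\le\sqrt{12}\,\inf_b\|\hat g-g-b\|.$$
Now apply theorem 2.1(i). ∎

*Proof of corollary 2.1.* The ratio $\delta_n^2/n^{-p/(p+1)}$ tends to zero if $d\le3$ and to infinity if $d\ge4$. The upper bounds in (i) follow by estimating $g$ by $\hat\theta t$ and $f\circ X$ by $\hat\alpha-\hat\theta t$. The lower bound for $g$ follows from theorem 2.1. If $d\ge4$, subtracting any estimate of $f\circ X$ from $\hat\alpha$ gives an estimate of $g$ whose error is larger by at most $o_P(\delta_n)$. Hence $\delta_n$ is also a lower rate for $f\circ X$.

Part (ii) follows from theorem 2.3, since $(p-1)/(p+1)\ge2p/(2p+d)$ is equivalent to $p\ge d/(d-4)$. When this inequality fails, the gap is a power of $n$, so the logarithm at $d=6$ has no effect. ∎

## Appendix

*Proof of lemma 3.1.* All distances to the path are measured by $|\cdot|_N$.

(i) By (3.2), the time spent within distance $\varrho+1$ of $x$ during $[m/2,6m]$ has mean at most $C\varrho^dm^{1-d/2}$. On the event in question, the strong Markov property shows that its conditional mean is at least $\int_0^mP(|Z(u)|\le1)\,du$. This integral has order $\log m$ for $d=2$ and order one for $d=4$.

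(ii) We may assume that $m$ is large. For $0\le i<m$, put
$$\Xi_i=\sum_{\sqrt m\le a\le m/2}a^{-1}\,\mathrm{ind}\big(|Z(i+1+a)-Z(i+1)|\le\sqrt a\big),$$
where $a$ runs over integers. Then $E\Xi_i\asymp\log m$. By Mehler's formula, the maximal correlation of $Z(a)$ and $Z(a')$ is $\sqrt{a/a'}$ for $a\le a'$. Hence $\operatorname{var}\Xi_i\le C\log m$.

Call block $i$ *regular* if $\Xi_i\ge E\Xi_i/2$ and $R_i\le m^{1/4}$. Regularity is determined by the path up to time $3m/2$. Since $\Xi_i$ and $R_i$ are independent, Chebyshev's inequality and the Gaussian tail of $R_i$ give
$$E[R_i^4\,\mathrm{ind}(i\text{ is not regular})]\le C/\log m.$$
Condition on the path up to time $3m/2$. By (i), the path during $[2m,5m]$ comes within $\kappa$ of block $i$ with probability at most $CR_i^4/m$. Summing over $i$ shows that the irregular blocks contribute at most $C/\log m$.

Let $\sigma$ be the first time in $[2m,5m]$ at which the path is within $\kappa$ of a regular block, say block $i$. Put $\sigma=\infty$ if there is no such time. Define
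$$O=\sum_{0\le l\le3m/2}\int_{2m}^{6m}\mathrm{ind}(|Z(u)-Z(l)|_N\le1)\,du.$$
By (3.2), $EO\le C$.

Suppose $\sigma<\infty$. For each $a$ counted in $\Xi_i$,
$$|Z(\sigma)-Z(i+1+a)|_N\le\kappa+2m^{1/4}+\sqrt a\le C\sqrt a.$$
The conditional mean time spent within distance one of $Z(i+1+a)$ during $[\sigma+a,\sigma+2a]$ is therefore at least $c/a$. So the conditional mean of $O$, given the path up to $\sigma$, is at least $c\,\Xi_i\ge c\log m$. It follows that $P(\sigma<\infty)\le C/\log m$. ∎

*Proof of lemma 3.5.* We use theorem 8 of Carbery & Wright (2001) in the following form. If $T$ is a non-zero polynomial of degree at most $r$ in a standard Gaussian vector of any dimension, then
$$P\{|T|\le x(ET^2)^{1/2}\}\le C_0\,r\,x^{1/r},\qquad x>0,$$
with $C_0$ an absolute constant.

Choose finitely many points $(u_l,z_l)$, with distinct $u_l\in(0,1)$, on which no non-zero member of $\Pi$ vanishes identically. A continuous path from the origin through these points has $\det A>0$. Since $\det A$ is continuous in the path and Wiener measure has full support, $\det A(W)$ is not almost surely zero.

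Replacing $W$ by its polygonal interpolants shows that $\det A(W)$ is an $L_2$ limit of Gaussian polynomials of bounded degree. Hence $P(\det A(W)\le x)\le Cx^c$. Let $\gamma(W)$ be the least eigenvalue of $A(W)$, and put $R=1+\max|W|$. The largest eigenvalue is at most $CR^{2k}$. Consequently $P(\gamma(W)\le x)\le Cx^{c_1}$ for some $c_1>0$.

To improve the exponent, fix an integer $m$ and put
$$W^{(l)}(u)=\sqrt m\,\{W((l+u)/m)-W(l/m)\},\qquad0\le l<m.$$
These are independent Brownian motions on $[0,1]$. For $P\in\Pi$, the polynomial
$$P_l(u,z)=P\big((l+u)/m,\ W(l/m)+z/\sqrt m\big)$$
belongs to $\Pi$. The Euclidean norms of the coefficient vectors satisfy $|P|\le C_mR^k|P_l|$, and
$$\int_0^1P(u,W(u))^2\,du\ge m^{-1}\gamma(W^{(l)})\,|P_l|^2.$$
Therefore
$$1/\gamma(W)\le C_mR^{2k}\min_l\{1/\gamma(W^{(l)})\}.$$
By independence, the minimum exceeds $x$ with probability $O(x^{-c_1m})$. Since $m$ is arbitrary and $R$ has all moments, so does $1/\gamma(W)$. ∎
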